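# A Short Convergence Proof for the Linear Approximation Method for Uncapacitated Single-Source Concave Cost Flows in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burkard, Dollani and Thach proposed a linear approximation method for flow problems with nonnegative concave costs in acyclic, uncapacitated, single-source networks. They proved that the method, which solves each subproblem at a vertex, gives valid bounds and stops after finitely many iterations for every tolerance, including zero. We prove their theorem by one induction, one telescoping sum and the pigeonhole principle. The proof needs neither the optimal value functions of dynamic programming nor the existence of an optimal flow on a spanning tree. It also gives an explicit, in general exponential, bound on the number of iterations.

**Key words:** Concave cost network flows, Acyclic networks, Dynamic programming, Linear approximation, Finite convergence

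## 1. Introduction

Let $G=(V,E)$ be a directed graph without parallel arcs on $V=\{v_0,\dots,v_n\}$, $n\ge1$, in which every arc $(v_i,v_j)$ has $i<j$. Write $E_t(v)$ for the set of arcs entering $v$ and $E_s(v)$ for the set of arcs leaving it. We assume that $v_0$ is the only source, so $E_t(v_\ell)\ne\emptyset$ for $\ell\ge1$. Given demands $q(v_\ell)\ge0$, a *flow* is a vector $x\in\mathbb R_+^E$ with

$$\sum_{e\in E_t(v_\ell)}x(e)=q(v_\ell)+\sum_{e\in E_s(v_\ell)}x(e),\qquad \ell=1,\dots,n. \tag{1}$$

Each arc has a concave cost function $f_e:\mathbb R_+\to\mathbb R_+$. Continuity at $0$ is not required, so fixed charges are allowed. The problem is

$$\text{(P)}\qquad\text{minimize } f(x)=\sum_{e\in E}f_e(x(e))\ \text{ over all flows }x.$$

We denote the infimum by $f^*$ and call a flow *$\rho$-optimal* if it costs at most $f^*+\rho$.

Burkard, Dollani and Thach [1] solve (P) by successively improving polyhedral underestimates of the optimal value functions of a dynamic program. Their main result, Theorem 4.1 of [1], states that this method is correct and finite. Their proof starts from the fact that an optimal flow can be found on a spanning tree (see Zangwill [10]) and deduces that the optimal value functions are concave. A double induction then shows that the approximations lie below these functions. Finally, a further induction shows that the approximations become exact along any flow that is generated infinitely often.

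We know of no other proof for this method, but related methods have been studied extensively. Korf [5] proved convergence for a search algorithm that raises lower estimates along greedy paths. For linear dual dynamic programming, Guigues [4, Theorem 6.1], following Philpott and Guan [9], shows that the approximations stabilize and are then exact along the current solution. Lan [6] counts the points at which they have become nearly exact. All these arguments compare the approximations with the optimal value functions.

Here we dispense with those functions and compare the computed lower bound directly with the cost of one flow. The theorem follows from two independent facts:

- The computed bound is at most the cost of every flow.
- When a flow is generated for the $n$th time, the computed bound is at least its cost.

The tools have precedents. For the first fact we describe a flow by its splitting proportions, as in Gallager's routing model [3], and use the familiar dynamic programming device of comparison with a fixed policy. Convex hull bounds are propagated from stage to stage, in the convex case, by Philpott, de Matos and Finardi [8]. For the second fact we keep the idea of [1] that some flow must recur and that each recurrence gains one stage. Telescoping along the trajectory of a single iteration is used by Efroni et al. [2] and Leclère [7, Lemma 3.2]. Our sum instead takes one term from each of $n$ different iterations. No result of these papers is needed below.

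Section 2 divides a flow into stages and Section 3 recalls the method. Section 4 contains the convergence proof, and Section 5 records some consequences.

## 2. The dynamic programming scheme

For $0\le\ell\le n$, let $C_\ell$ consist of the vertices among $v_0,\dots,v_\ell$ that have an arc to some $v_j$ with $j>\ell$. Let $S_\ell$ be the set of nonnegative vectors on $V$ that vanish outside $C_\ell$. In particular, $S_n=\{0\}$.

For $x\in\mathbb R_+^E$, let $x_\ell$ be the restriction of $x$ to $E_t(v_\ell)$, and put

$$c_\ell(x_\ell)=\sum_{e\in E_t(v_\ell)}f_e(x_\ell(e)),\qquad\text{so that}\qquad f(x)=\sum_{\ell=1}^n c_\ell(x_\ell).$$

The *state* $s_\ell\in S_\ell$ of $x$ records how much each vertex of $C_\ell$ sends beyond $v_\ell$:

$$s_\ell(v)=\sum_{j>\ell}x(v,v_j),\qquad v\in C_\ell.$$

Here and below, a missing arc carries the value $0$. The states satisfy

$$s_n=0,\qquad s_{\ell-1}=T_\ell(s_\ell,x_\ell), \tag{2}$$

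where $T_\ell(s,x_\ell)\in S_{\ell-1}$ has the components $s(v)+x_\ell(v,v_\ell)$, $v\in C_{\ell-1}$. The map $T_\ell$ is linear.

Put $d_\ell(s)=q(v_\ell)+s(v_\ell)$, and let $\Delta_\ell$ be the simplex of nonnegative vectors on $E_t(v_\ell)$ whose components sum to $1$. Since $s_\ell(v_\ell)$ is the total amount leaving $v_\ell$, condition (1) reads

$$x_\ell\in d_\ell(s_\ell)\,\Delta_\ell,\qquad \ell=1,\dots,n. \tag{3}$$

Thus the flows are exactly the vectors obtained by choosing $x_n,x_{n-1},\dots,x_1$ in turn according to (2) and (3).

## 3. The linear approximation method

In this notation the method of [1] is as follows.

**Linear Approximation Method.** Fix $\rho\ge0$. Put $H_\ell^1\equiv0$ on $S_\ell$ for $1\le\ell<n$, and $H_0^k\equiv0$ for all $k$. Iteration $k=1,2,\dots$ has four steps.

- **Step 1.** Put $s_n^k=0$. For $\ell=n,\dots,1$, compute
$$\gamma_\ell^k=\min\left\{c_\ell(x_\ell)+H_{\ell-1}^k\big(T_\ell(s_\ell^k,x_\ell)\big)\ \middle|\ x_\ell\in d_\ell(s_\ell^k)\,\Delta_\ell\right\}. \tag{4}$$
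Let $x_\ell^k$ be any minimizing vertex of this simplex, and put $s_{\ell-1}^k=T_\ell(s_\ell^k,x_\ell^k)$. This *generates* the flow $x^k=(x_1^k,\dots,x_n^k)$, whose states are the $s_\ell^k$.

- **Step 2.** For $1\le\ell<n$, let $H_\ell^{k+1}$ be the least nonnegative concave function on $S_\ell$ such that
$$H_\ell^{k+1}(s_\ell^j)\ge\gamma_\ell^j,\qquad j=1,\dots,k. \tag{5}$$

- **Step 3.** Choose a flow $\bar z^k$ with $f(\bar z^k)\le f(x^k)$, for example the best flow found so far, optionally improved by local search.

- **Step 4.** Put $\delta^k=f(\bar z^k)$. If $\delta^k-\gamma_n^k\le\rho$, stop and return $\bar z^k$.

The objective in (4) is concave, so a minimizing vertex exists. Choosing a vertex is part of the method in [1], and the proof given there relies on it too. Ties between vertices may be broken arbitrarily.

*Remark.* In [1], Step 2 is expressed by taking the convex hull of the hypograph of $H_\ell^k$ and the point $(\gamma_\ell^k,s_\ell^k)$. This is the geometric description of the least concave function lying above both. The function is evaluated there by the linear program

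$$L(s)=\max\Big\{\sum_{j=1}^k r_j\gamma_\ell^j\ \Big|\ \sum_{j=1}^k r_js_\ell^j\le s,\ \ \sum_{j=1}^k r_j\le1,\ \ r\ge0\Big\}.$$

For completeness we check that $L$ is the function of Step 2. Taking $r=0$ shows that $L\ge0$, taking unit vectors gives (5), and taking convex combinations of feasible vectors shows that $L$ is concave. Let $F$ be any function with these three properties, let $r$ be feasible for $s$, and let $0<\theta<1$. Then

$$s=\sum_j\theta r_js_\ell^j+\Big(1-\theta\sum_jr_j\Big)w\quad\text{for some }w\in S_\ell,$$

so $F(s)\ge\theta\sum_jr_j\gamma_\ell^j$. Letting $\theta\to1$ gives $F\ge L$.

## 4. Convergence of the method

The following is Theorem 4.1 of [1], with an iteration bound added. Let $N=\prod_{\ell=1}^n|E_t(v_\ell)|$.

**THEOREM 4.1.** *Apply the method of Section 3 to problem (P), with any tolerance $\rho\ge0$.*

*(i) Every iteration $k$ satisfies $\gamma_n^k\le f^*\le\delta^k$.*

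*(ii) The method stops within $(n-1)N+1$ iterations and returns a $\rho$-optimal flow.*

The proof rests on two lemmas. Throughout, $k$ ranges over the iterations that are actually performed.

**LEMMA 4.2.** *For every flow $y$ and every $k$, we have $\gamma_n^k\le f(y)$.*

*Proof.* Let $u_0,\dots,u_n$ be the states of $y$. By (3) we can write $y_\ell=d_\ell(u_\ell)\,p_\ell$ with $p_\ell\in\Delta_\ell$. We keep the proportions $p_\ell$ fixed and use them at every state. That is, we put $F_0\equiv0$ and, for $s\in S_\ell$,

$$F_\ell(s)=c_\ell\big(d_\ell(s)p_\ell\big)+F_{\ell-1}\big(T_\ell(s,d_\ell(s)p_\ell)\big).$$

The arguments of $c_\ell$ and $F_{\ell-1}$ are affine in $s$, so every $F_\ell$ is nonnegative and concave. Moreover, $F_\ell(u_\ell)=c_\ell(y_\ell)+F_{\ell-1}(u_{\ell-1})$, so $F_n(0)=f(y)$.

We show by induction on $\ell=1,\dots,n$ that $H_{\ell-1}^k\le F_{\ell-1}$ for all $k$. For $\ell=1$ both sides vanish. If the claim holds for $\ell$, then the feasible choice $x_\ell=d_\ell(s_\ell^k)\,p_\ell$ in (4) gives

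$$\gamma_\ell^k\le F_\ell(s_\ell^k)\qquad\text{for all }k. \tag{6}$$

For $\ell<n$, this says that $F_\ell$ is among the functions of which Step 2 takes the least. Since also $H_\ell^1=0\le F_\ell$, we get $H_\ell^k\le F_\ell$ for all $k$, which completes the induction. For $\ell=n$, inequality (6) reads $\gamma_n^k\le F_n(0)=f(y)$. □

**LEMMA 4.3.** *If the same flow $x$ is generated in iterations $k_1<\dots<k_n$, then $\gamma_n^{k_n}\ge f(x)$.*

*Proof.* All these iterations have the same states $s_\ell$, namely those of $x$. By (4) we have $\gamma_1^{k_1}=c_1(x_1)$. For $\ell\ge2$, since $k_{\ell-1}<k_\ell$, relations (4) and (5) give

$$\gamma_\ell^{k_\ell}=c_\ell(x_\ell)+H_{\ell-1}^{k_\ell}(s_{\ell-1})\ \ge\ c_\ell(x_\ell)+\gamma_{\ell-1}^{k_{\ell-1}}.$$

Summing over $\ell$ yields $\gamma_n^{k_n}\ge\sum_{\ell=1}^n c_\ell(x_\ell)=f(x)$. □

*Proof of Theorem 4.1.* (i) Lemma 4.2 gives $\gamma_n^k\le f^*$. Since $\bar z^k$ is a flow, $f^*\le\delta^k$.

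(ii) A vertex of $d_\ell(s)\Delta_\ell$ puts the whole amount $d_\ell(s)$ on one arc. By (2), a generated flow is therefore determined by the choice of one entering arc at each of $v_n,\dots,v_1$. Hence at most $N$ different flows are generated. If the method reaches iteration $(n-1)N+1$, then some flow is generated for the $n$th time in an iteration $k\le(n-1)N+1$. By Step 3 and Lemma 4.3,

$$\delta^k\le f(x^k)\le\gamma_n^k,$$

so the method stops in that iteration. Whenever it stops, Step 4 and part (i) give $f(\bar z^k)\le\gamma_n^k+\rho\le f^*+\rho$. □

## 5. Conclusions

The two halves of the theorem come from the two halves of the definition in Step 2. The lower bound is valid because the approximation is the *least* nonnegative concave function above the recorded values. The method is finite because the approximation lies *above* those values.

The tree property on which the original proof depends is now a consequence. Run the method with $\rho=0$ and $\bar z^k=x^k$. It returns an optimal flow that uses at most one arc entering each vertex. Thus the infimum in (P) is attained, and it is attained on a spanning tree.

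The iteration bound is exponential in general and is not meant to predict the running times reported in [1]. The number $n$ of repetitions in Lemma 4.3, however, cannot be reduced in general. On a directed path with $f_e(t)=t$ and a single unit demand at $v_n$, the only flow costs $n$, while (4) and (5) give $\gamma_\ell^k=\min\{k,\ell\}$. For $\rho=0$ the method then takes exactly $n$ iterations, which equals the bound of Theorem 4.1 because $N=1$.
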